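# A Statistical–Computational Gap for Stochastic Bilevel Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A bilevel variational inequality (BVI) uses an outer monotone operator to select among the solutions of an inner monotone variational inequality. When the operators are expectations, the best known general methods need $\mathcal O(\epsilon^{-4})$ samples to bring both gap functions below $\epsilon$. We show that this is a computational limit and that the statistical limit is much lower. For bounded samples with monotone inner operators, our Regularized Fitzpatrick Cut (`R-FitCut`) method needs only $\tilde{\mathcal O}(\epsilon^{-2})$ samples, in any dimension and without smoothness or an error bound. The method evaluates each sample at exponentially many points, and we prove that this is unavoidable. With $N$ samples and $Q\ge N$ evaluations in dimension $d\gtrsim\ln N$, the minimax error is
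$$N^{-1/2}+N^{-1/4}Q^{-\Theta(1/d)}$$
up to a factor $\mathcal O(\sqrt{\ln N})$. The gap persists for explicitly given operators: unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time method succeeds with $\mathrm{poly}(d)\,\epsilon^{-4+\gamma}$ samples for any $\gamma>0$. We also show that monotonicity of the samples cannot be dropped, and that a strongly monotone outer level moves the computational barrier to $\epsilon^{-3}$.

**Keywords:** Bilevel Variational Inequalities, Sample Complexity, Lower Bounds, Fitzpatrick Function.

## 1 Introduction

Let $X\subseteq\mathbb R^d$ be compact and convex, and let $F:X\to\mathbb R^d$ be monotone. The variational inequality $\mathrm{VI}(F,X)$ has the solution set
$$X_F^*=\{x^*\in X:\ \langle F(x^*),x-x^*\rangle\ge0\ \ \forall x\in X\}.\tag{1.1}$$
Given a second monotone operator $H$, the bilevel variational inequality is
$$\text{Find }x^*\in X_F^*:\quad\langle H(x^*),x-x^*\rangle\ge0\quad\forall x\in X_F^*.\tag{1.2}$$
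It includes equilibrium selection and optimization with equilibrium constraints. We study the data-driven case $F(x)=\mathbb E[\mathfrak F(x,\xi)]$, $H(x)=\mathbb E[\mathfrak H(x,\xi)]$.

A single VI can be solved from $\mathcal O(\epsilon^{-2})$ samples in one pass [11], and further computation does not improve this order. For (1.2), Khalafi and Boob [13] obtain $\mathcal O(\epsilon^{-4})$. For smooth $F$, their mini-batching scheme lowers the cost of $H$ to $\mathcal O(\epsilon^{-2})$ but leaves that of $F$ unchanged. We ask whether selecting an equilibrium really takes the square of the data needed to find one.

There are two obstacles to doing better. First, Tikhonov regularization works with $F+\eta H$ for $\eta\approx\epsilon$, so a statistical error in $F$ is magnified by $1/\epsilon$ at the outer level. Second, one could instead relax the infinitely many constraints that describe $X_F^*$, but estimating all of them takes a number of samples that grows with the dimension, already in convex minimization [6].

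**Related work:** **Bilevel variational inequalities.** Kaushik and Yousefian [12] proved an $\mathcal O(\epsilon^{-4})$ bound for VI-constrained optimization, and a stochastic version appears in [9]. For deterministic Lipschitz operators, regularized extragradient methods need $\mathcal O(\epsilon^{-2})$ evaluations [19, 4]. The nonsmooth stochastic BVI is treated in [13]. Recent variance-reduced methods cover finite sums under geometric conditions on $X_F^*$ [5]. When both levels are deterministic convex minimization problems, a search over one scalar parameter gives nearly single-level complexity [22, 23]. Our method also ends with a scalar search.

**Convex representations of monotone operators.** Krauss [14] represented monotone operators by saddle functions, and Fitzpatrick [7] by convex functions. Juditsky and Nemirovski [10] use explicit conic representations to solve structured VIs. In the bilevel literature, the Fitzpatrick function appears in the analysis of Tikhonov methods [4, 1]. We approximate it algorithmically, for each sample separately, from operator values alone.

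**Samples versus computation.** Foster et al. [8] distinguish sample complexity from oracle complexity for convex stationarity. Lawrence et al. [16] separate the two by a doubly logarithmic factor in parameter-free convex optimization. In learning theory, polynomial gaps are known under cryptographic or average-case assumptions [3, 20, 2]. Our NP-hardness proof borrows from [3, 20] the idea of a secret that is hard to compute but is revealed by enough data.

**Contributions:** We count samples and operator evaluations separately.

**First**, we show that $\tilde{\mathcal O}(\epsilon^{-2})$ samples suffice in every dimension when the samples are bounded and each $\mathfrak F(\cdot,\xi)$ is monotone (Theorem 1). Statistically, the second level costs at most a logarithm.

**Second**, we determine the computational price (Theorem 2). With $\epsilon^{-4+\gamma}$ samples, where $0<\gamma<2$, the number of evaluations needed is $\epsilon^{-\Theta(\gamma d)}$. The lower bound is unconditional. It holds for randomized methods, Lipschitz operators, additive noise and constant $H$.

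**Third**, we show that improving the exponent $4$ is NP-hard under randomized reductions, even when every sample is given by an explicit program (Theorem 3).

**Finally**, we examine the assumptions. If only the mean $F$ is monotone, the sample complexity is $\tilde\Theta(\min\{d\epsilon^{-2},\epsilon^{-4}\})$ (Theorem 4). If $H$ is strongly monotone, the computational barrier is $\epsilon^{-3}$ (Theorem 5).

*Table 1: Samples and evaluations for accuracy $\epsilon$, when $d\gtrsim\ln(1/\epsilon)$.*

| Result | Monotone samples | Outer operator | Samples | Evaluations |
|---|---|---|---|---|
| `R-OpEx` [13] | not assumed | monotone | $\mathcal O(\epsilon^{-4})$ | $\mathcal O(\epsilon^{-4})$ |
| Theorem 1 | assumed | monotone | $\tilde{\mathcal O}(\epsilon^{-2})$ | $\epsilon^{-\mathcal O(d)}$ |
| Theorem 2 | assumed | monotone | $\epsilon^{-4+\gamma}$ | $\epsilon^{-\Theta(\gamma d)}$ |
| Theorem 2 | assumed | monotone | $\Theta(\epsilon^{-4})$ | $2^{\mathcal O(d)}$ |
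| Theorem 4 | not assumed | monotone | $\tilde\Theta(\min\{d\epsilon^{-2},\epsilon^{-4}\})$ | unlimited |
| Theorem 5 | assumed | strongly monotone | $\Theta(\epsilon^{-3})$ | $2^{\mathcal O(d)}$ |

**Outline:** Section 2 fixes the model. Section 3 presents the method and Section 4 its guarantees. Section 5 gives the lower bounds, and Section 6 lists what remains open. Proofs are in the Appendix.

## 2 Notation and preliminaries

Norms are Euclidean, $\mathbb B$ is the closed unit ball, and $\mathbf{proj}_X$ is the projection onto $X$. An operator $G$ is $\nu$-strongly monotone if $\langle G(x)-G(y),x-y\rangle\ge\nu\|x-y\|^2$ for all $x,y$, and monotone if this holds with $\nu=0$. In bounds, $c$ and $C$ denote positive absolute constants. We use two assumptions, normalized by scaling.

**(A1)** The set $X\subseteq\mathbb B$ is closed and convex. The maps $\mathfrak F,\mathfrak H$ are jointly measurable with values in $\mathbb B$. Their means $F,H$ are monotone, and $X_F^*\ne\emptyset$.

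**(A2)** The operator $\mathfrak F(\cdot,\xi)$ is monotone for every $\xi$.

No continuity is assumed. Assumption (A2) is the analogue of convexity of each loss in stochastic convex optimization.

**Convergence criteria.** We use the feasibility and optimality gaps of [13]:
$$\mathrm{Gap}_F(x)=\sup_{p\in X}\langle F(p),x-p\rangle,\qquad\mathrm{Gap}_H(x)=\sup_{p\in X_F^*}\langle H(p),x-p\rangle.$$
Both are convex. On $X$ they satisfy $0\le\mathrm{Gap}_F\le2$ and $|\mathrm{Gap}_H|\le2$.

**Definition 1.** A random point $\hat x\in X$ is a *stochastic $\epsilon$-solution* if $\mathbb E[\mathrm{Gap}_F(\hat x)]\le\epsilon$ and $\mathbb E[\mathrm{Gap}_H(\hat x)]\le\epsilon$.

**Samples and evaluations.** Let $\xi_1,\dots,\xi_N$ be independent copies of $\xi$, with $N\ge2$. An *evaluation* takes a point $x\in X$ and an index $i\le N$, and returns $\mathfrak F(x,\xi_i)$ and $\mathfrak H(x,\xi_i)$.

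**Definition 2.** An *$(N,Q)$-method* is a possibly randomized algorithm that knows $X$, makes at most $Q$ adaptive evaluations, and returns $\hat x\in X$. The minimax error is
$$\mathcal R(N,Q,d)=\sup_{X\subseteq\mathbb R^d}\ \inf_{(N,Q)\text{-methods}}\ \sup_{\text{(A1), (A2)}}\ \max\{\mathbb E[\mathrm{Gap}_F(\hat x)],\ \mathbb E[\mathrm{Gap}_H(\hat x)]\}.$$

The usual stochastic oracle corresponds to using each index once.

## 3 The regularized Fitzpatrick cut method

For a monotone $G:X\to\mathbb B$, consider
$$\Phi_G(x,y)=\min_{v\in\mathbb B}\ \sup_{z\in X}\ \{\langle G(z),x-z\rangle+\langle v,z-y\rangle\}.$$
This saddle function is built from the Fitzpatrick function of $G$ [7, 14]. It is convex in $x$ and concave in $y$. Taking $z=y$ and $v=G(x)$, respectively, gives
$$\langle G(y),x-y\rangle\le\Phi_G(x,y)\le\langle G(x),x-y\rangle.\tag{3.1}$$

The map $G\mapsto\Phi_G$ is nonlinear, so $\bar\Phi=\mathbb E[\Phi_{\mathfrak F(\cdot,\xi)}]$ need not equal $\Phi_F$. However, the bounds in (3.1) are linear in $G$, so $\bar\Phi$ satisfies them with $G=F$. Hence $\sup_{y\in X}\bar\Phi(\cdot,y)$ dominates $\mathrm{Gap}_F$ and vanishes on $X_F^*$. This replaces the inner problem by one convex–concave expectation constraint, for which each sample supplies an unbiased value and subgradient.

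Computing $\Phi_G$ requires a nonconcave maximization. Algorithm 1 approximates it near the diagonal, at the pair $(x,\,x+\kappa(y-x))$. It searches the graph of $G$ through resolvents, following Minty's parametrization [17]. Its parameters are $\kappa\in(0,\tfrac12]$, $\rho\in(0,4]$, and a $\rho$-net $\mathcal C\subseteq4\mathbb B$ of $4\mathbb B$ with $|\mathcal C|\le(12/\rho)^d$.

---

**Algorithm 1** $\mathrm{Cut}(G,x,y)$

1. Set $v^1=0$ and $y_\kappa=x+\kappa(y-x)$.
2. For $i=1,\dots,N$:
   - For each $c\in\mathcal C$, start from $z_1=x$ and run
   $$z_{l+1}=\mathbf{proj}_X\Big(z_l-\tfrac1{3\sqrt N}\big[G(z_l)-v^i+z_l-x-\kappa c\big]\Big).\tag{3.2}$$
   Give this run the score $\frac1N\sum_{l=1}^N\langle G(z_l)-v^i,x-z_l\rangle$.
   - Keep the first run with the largest score $S^i$. Let $\bar z^i$ and $a^i$ be the averages of its $z_l$ and $G(z_l)$ over $l\le N$.
   - Set $\phi^i=S^i+\kappa\langle v^i,x-y\rangle$ and $v^{i+1}=\mathbf{proj}_{\mathbb B}\big(v^i-\frac1{\sqrt N}(\bar z^i-y_\kappa)\big)$.
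3. Return $(\phi,a,v)=\frac1N\sum_{i=1}^N(\phi^i,a^i,v^i)$.

---

Algorithm 2 uses these cuts in a regularized descent–ascent scheme. It passes over the same data once for each weight $\eta_j$. The average cut value indicates whether a weight is too large or too small, and the output interpolates between two adjacent weights.

---

**Algorithm 2** Regularized Fitzpatrick Cut (`R-FitCut`) method

1. **Input:** $N$, $\rho\in(0,4]$, $\beta\in(0,1)$, and $x_1=y_1\in X$. Set
$$J=\lceil\log_2\sqrt N\rceil,\qquad\delta=\sqrt{\tfrac{\ln(4(J+1)/\beta)}N},\qquad\kappa=\min\Big\{\tfrac12,\tfrac{\sqrt\delta}\rho\Big\}.\tag{3.3}$$
2. For $j=0,\dots,J$, set $\eta_j=2^{-j}$ and run, for $k=1,\dots,N$,
$$\begin{aligned}(\phi_k,a_k,v_k)&=\mathrm{Cut}(\mathfrak F(\cdot,\xi_k),x_k,y_k),\\x_{k+1}&=\mathbf{proj}_X\big(x_k-\tfrac1{\sqrt N}[a_k+\eta_j\mathfrak H(x_k,\xi_k)]\big),\\y_{k+1}&=\mathbf{proj}_X\big(y_k-\tfrac2{\sqrt N}v_k\big).\end{aligned}$$
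Record $\bar x^j=\frac1N\sum_{k=1}^Nx_k$ and $e_j=\frac1N\sum_{k=1}^N\phi_k-36\delta$.
3. If $e_0\le0$, return $\bar x^0$. If all $e_j>0$, return $\bar x^J$.
4. Otherwise let $j$ be the first index with $e_j\le0$. Return $\theta\bar x^{j-1}+(1-\theta)\bar x^j$, where $\theta\in[0,1)$ solves $\theta e_{j-1}+2(1-\theta)e_j=0$.

---

## 4 Convergence analysis of the R-FitCut method

The following lemma is the computable counterpart of (3.1).

**Lemma 1.** *Let $G:X\to\mathbb B$ be monotone and let $x,y\in X$. Algorithm 1 makes $N^2|\mathcal C|$ evaluations. Its output satisfies $|\phi|\le4$, $\|a\|\le1$, $\|v\|\le1$, and, for every $p\in X$,*
$$\phi+\langle a,p-x\rangle\le\langle G(p),p-y_\kappa\rangle+\tfrac4{\sqrt N},\tag{4.1}$$
$$\kappa\langle G(p),x-p\rangle\le\phi+\kappa\langle v,y-p\rangle+\tfrac{24}{\sqrt N}+\tfrac{\kappa^2\rho^2}2.\tag{4.2}$$

**Theorem 1.** *Assume (A1) and (A2). Algorithm 2 uses $N$ samples and at most $2N^4(12/\rho)^d$ evaluations. With probability at least $1-\beta$, its output satisfies*
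$$\mathrm{Gap}_H(\hat x)\le90\,\delta,\qquad\mathrm{Gap}_F(\hat x)\le180\max\{2\delta,\ \rho\sqrt\delta\}.$$

**Remark 1.** With $\rho=N^{-1/4}$, both gaps are at most $360\delta$, whatever the dimension. For fixed $\beta$, accuracy $\epsilon$ therefore takes $\mathcal O(\epsilon^{-2}\ln\ln(1/\epsilon))$ samples. With $\beta=1/N$, a stochastic $\epsilon$-solution takes $\mathcal O(\epsilon^{-2}\ln(1/\epsilon))$ samples.

**Remark 2.** Known structure removes the exponential search. Suppose each sample is supplied as $G(x)=\nabla f(x)+Sx$, with $f$ convex, $S$ skew-symmetric and $\sup_X\|\nabla f\|+\|S\|\le1$. Then $\Phi(x,y)=f(x)-f(y)+\langle Sy,x\rangle$ satisfies (3.1). For $\kappa=\frac12$, set
$$\phi=\Phi(x,y_\kappa),\qquad a=\nabla f(x)+Sy_\kappa,\qquad v=\nabla f(y_\kappa)+Sx.$$
Convexity in $x$ gives (4.1), and concavity in $y$ with $\Phi(x,x)=0$ gives (4.2), both without error terms. The bounds of Remark 1 then hold with $\mathcal O(N\ln N)$ such cuts. The inner operators of the game and the traffic network in [13] have this algebraic form.

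## 5 Lower bounds

### 5.1 The trade-off between samples and evaluations

**Theorem 2.** *For $d\ge1300$, $N\ge2$ and $Q\ge1$,*
$$\mathcal R(N,Q,d)\ge c\,\big(N^{-1/2}+N^{-1/4}Q^{-7/d}\big).\tag{5.1}$$
*This holds even if the inner samples are $1$-Lipschitz, the noise is additive, and $H$ is a known constant. Conversely, for $Q\ge N$ and $d\ge\ln N$,*
$$\mathcal R(N,Q,d)\le C\sqrt{\ln N}\,\big(N^{-1/2}+N^{-1/4}Q^{-1/d}\big).\tag{5.2}$$

**Remark 3.** By (5.1), even $2^{\mathcal O(d)}$ evaluations improve the rate $N^{-1/4}$ of [13] by at most a constant factor. More generally, fix $\gamma\in(0,2)$, let $N=\lceil\epsilon^{-4+\gamma}\rceil$ and $d\ge\max\{1300,\ln N\}$. As $\epsilon\to0$, the least $Q$ with $\mathcal R(N,Q,d)\le\epsilon$ satisfies
$$(1/\epsilon)^{(\gamma/28-o(1))d}\le Q\le(1/\epsilon)^{(\gamma/4+o(1))d}.$$

The hard instance hides a vector $w$. Outside an exponentially small region, the only trace of $w$ is a bias of size $\mu\approx N^{-1/2}$ in the noise. Yet every point that is good for the outer problem and uncorrelated with $w$ has a feasibility gap proportional to $\sqrt\mu$. The point that witnesses this gap lies inside the hidden region.

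### 5.2 Explicitly given operators

Call an instance *explicit* if each sample is supplied as a program that evaluates its operators at any rational $x$ to any number $t$ of binary digits. The program's length is polynomial in $d$ and $\ln(1/\epsilon)$. Its running time is polynomial in these, in $t$, and in the length of $x$.

**Theorem 3.** *There is a family of explicit instances satisfying (A1) and (A2), with $1$-Lipschitz inner samples and constant $H$, for which the following holds. Fix any $\gamma\in(0,4)$ and $b_0>0$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized algorithm with running time polynomial in $d$ and $1/\epsilon$ finds a stochastic $\epsilon$-solution of every instance from at most $d^{b_0}\epsilon^{-4+\gamma}$ samples.*

The domain in this family is the product of a truncated second-order cone and a ball, so projections are easy.

### 5.3 Monotonicity only in the mean

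Let $\mathcal R_{\rm mean}(N,d)$ be the minimax error under (A1) alone, with no limit on evaluations.

**Theorem 4.** *For $d\ge1300$,*
$$c\min\big\{\sqrt{d/N},\ N^{-1/4}\big\}\le\mathcal R_{\rm mean}(N,d)\le C\min\big\{\sqrt{d\ln N/N},\ N^{-1/4}\big\}.$$

Thus (A2) cannot be dropped from Theorem 1. Without it, no amount of computation improves the rate $N^{-1/4}$ once $d\ge\sqrt N$.

### 5.4 Strongly monotone outer VI

Let $\mathcal R_{\rm sm}(N,Q,d)$ be the minimax error of Definition 2 when $H$ is also $\frac12$-strongly monotone.

**Theorem 5.** *For $d\ge1300$ and $Q\ge N$,*
$$c\,\big(N^{-1/2}+N^{-1/3}Q^{-9/d}\big)\le\mathcal R_{\rm sm}(N,Q,d)\le CN^{-1/3}.$$

**Remark 4.** Together with Theorem 1, this gives a gap between $\tilde\Theta(\epsilon^{-2})$ and $\Theta(\epsilon^{-3})$ samples. The term $N^{-1/2}$ comes from a one-dimensional instance and concerns the feasibility gap alone. It shows that the $\mathcal O(\epsilon^{-4/5})$ bound stated in [13] for strongly monotone $H$ and stochastic $F$ cannot hold as stated. We do not use that bound.

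## 6 Conclusion and discussion

With bounded monotone samples, a BVI needs essentially the same amount of data as a single VI, but an efficient general method needs the square of that amount. The exponent $4$ attained by regularization can be improved only through exponential computation or additional structure, as in Remark 2.

Several quantitative questions remain. The constants $7$ and $1$ in the exponents of (5.1) and (5.2) do not match, and we have not determined the logarithmic factors. For strongly monotone $H$, we have identified the two ends of the trade-off but not the curve between them. Finally, Theorem 1 assumes bounded samples, whereas [13] assumes only bounded variance. Our lower bounds apply to that larger class, but we have not extended Theorem 1 to it.

## A Appendix

### A.1 Auxiliary results

The four lemmas in this section are standard. We write $\mathbb E_k$ for integration over $\xi_k$ with $\xi_1,\dots,\xi_{k-1}$ fixed. Sums over $k$ run from $1$ to $N$.

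**Lemma 2** ([24, 15]). *Let $Y\subseteq\mathbb B$ be closed and convex, $z_1,p\in Y$, and $z_{k+1}=\mathbf{proj}_Y(z_k-t_kg_k)$ with $\|g_k\|\le L$.*

*(i) If $t_k=\frac2{L\sqrt N}$, then $\frac1N\sum_k\langle g_k,z_k-p\rangle\le\frac{2L}{\sqrt N}$.*

*(ii) If $t_k=\frac2{\nu(k+1)}$, then $\sum_kk\big[\langle g_k,z_k-p\rangle-\frac\nu2\|z_k-p\|^2\big]\le\frac{NL^2}\nu$.*

*Proof.* Sum $\langle g_k,z_k-p\rangle\le\frac1{2t_k}(\|z_k-p\|^2-\|z_{k+1}-p\|^2)+\frac{t_k}2L^2$ with weights $1$ and $k$, respectively. ∎

Pinelis [18, Theorem 3.5] proved that Hilbert-space martingale differences with $\|D_k\|\le B$ satisfy
$$\mathbb P\Big(\big\|\textstyle\sum_kD_k\big\|\ge B\sqrt{2Nt}\Big)\le2e^{-t}.\tag{A.1}$$

**Lemma 3.** *Let $\Lambda_k(p)=\alpha_k+\langle b_k,p\rangle$ be determined by $\xi_1,\dots,\xi_k$, with $\|(\alpha_k,b_k)\|\le7$. With probability at least $1-2e^{-t}$,*
$$\tfrac1N\textstyle\sum_k\big(\mathbb E_k\Lambda_k(p)-\Lambda_k(p)\big)\le28\sqrt{t/N}\qquad\forall p\in\mathbb B.$$

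*Proof.* Apply (A.1) to the centered coefficient vectors with $B=14$, and use $\|(1,p)\|\le\sqrt2$. ∎

**Lemma 4.** *Let $O=\mathbb E[\mathfrak O(\cdot,\xi)]$ be monotone on a closed convex set $Y\subseteq\mathbb B$, with $\|\mathfrak O\|\le2$. With $N$ samples and $N$ evaluations one can find $\bar x\in Y$ such that*
$$\Gamma:=\mathbb E\big[\sup\nolimits_{p\in Y}\langle O(p),\bar x-p\rangle\big]\le C/\sqrt N.$$
*If $O$ is $\nu$-strongly monotone with $0<\nu\le\frac12$, one can achieve $\Gamma\le58/(\nu N)$.*

*Proof.* Run projected steps with $g_k=\mathfrak O(x_k,\xi_k)$. Monotonicity gives $\langle O(p),x_k-p\rangle\le\mathbb E_k\langle g_k,x_k-p\rangle$. The first claim follows for the uniform average from Lemma 2(i) and the integrated tail bound of Lemma 3.

For the second claim, use the steps of Lemma 2(ii) and average with weights $k$. Put $f_k(p)=\langle g_k-O(x_k),x_k-p\rangle+\frac\nu2\|x_k-p\|^2$. Strong monotonicity gives
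$$\langle O(p),x_k-p\rangle\le\langle g_k,x_k-p\rangle-\tfrac\nu2\|x_k-p\|^2-f_k(p).$$
As in [11], introduce an auxiliary sequence $p_k$, generated with the same steps and the directions $\nabla f_k(p_k)$. These have norm at most $5$. Since $f_k$ is $\nu$-strongly convex, Lemma 2(ii) gives $\sum_kk[f_k(p_k)-f_k(p)]\le25N/\nu$. Hence, for all $p\in Y$,
$$\textstyle\sum_kk\langle O(p),x_k-p\rangle\le29N/\nu-\sum_kkf_k(p_k).$$
Finally, $\mathbb E_kf_k(p_k)\ge0$ and $\sum_kk\ge N^2/2$. ∎

Apply Lemma 4 to $O=F+\eta H$ with $0<\eta\le1$. Since $\langle F(p),\bar x-p\rangle\ge0$ for $p\in X_F^*$, we obtain the regularization bounds that underlie [12, 13]:
$$\mathbb E[\mathrm{Gap}_F(\bar x)]\le\Gamma+2\eta,\qquad\mathbb E[\mathrm{Gap}_H(\bar x)]\le\Gamma/\eta.\tag{A.2}$$
For $\eta=N^{-1/4}$, both are $\mathcal O(N^{-1/4})$ under (A1) alone.

**Lemma 5.** *Let $\mathbb P$ be the law of finitely many independent signs $\sigma_i$ with means $\theta_i$, and let $\mathbb P_0$ be the uniform law. Every event $A$ determined by the signs and independent randomness satisfies $\mathbb P(A)^2\le\exp(\sum_i\theta_i^2)\,\mathbb P_0(A)$.*

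*Proof.* The density $\prod_i(1+\theta_i\sigma_i)$ has second moment $\prod_i(1+\theta_i^2)$ under $\mathbb P_0$. Apply the Cauchy–Schwarz inequality. ∎

### A.2 Analysis of Lemma 1

*Proof.* Write $\mathrm{avg}$ for the average over the points of a run of (3.2). Since $x-y_\kappa=\kappa(x-y)$, the run kept at step $i$ satisfies
$$\phi^i=\mathrm{avg}\,\langle G(z),x-z\rangle+\langle v^i,\bar z^i-y_\kappa\rangle.$$
Thus $|\phi|\le4$. The bounds on $a$ and $v$ and the evaluation count are immediate.

By monotonicity,
$$\begin{aligned}\phi^i+\langle a^i,p-x\rangle&=\mathrm{avg}\,\langle G(z),p-z\rangle+\langle v^i,\bar z^i-y_\kappa\rangle\\&\le\langle G(p),p-y_\kappa\rangle+\langle v^i-G(p),\bar z^i-y_\kappa\rangle.\end{aligned}$$
Average over $i$ and apply Lemma 2(i) to the sequence $v^i$, with $L=2$ and comparison point $G(p)\in\mathbb B$. This gives (4.1).

For (4.2), fix $i$ and $p$. Put $A=G-v^i$ and $p_\kappa=x+\kappa(p-x)\in X$. The vector $p-x+A(p)$ lies in $4\mathbb B$, so some $c\in\mathcal C$ equals $p-x+A(p)+e$ with $\|e\|\le\rho$. For this $c$, the direction in (3.2) has norm at most $6$ and equals
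$$A(z)-\kappa A(p)+(z-p_\kappa)-\kappa e.$$
Lemma 2(i) with comparison point $p_\kappa$ shows that, on this run,
$$\mathrm{avg}\,\langle A(z)-\kappa A(p),z-p_\kappa\rangle\le\tfrac{12}{\sqrt N}+\mathrm{avg}\big[\kappa\langle e,z-p_\kappa\rangle-\|z-p_\kappa\|^2\big]\le\tfrac{12}{\sqrt N}+\tfrac{\kappa^2\rho^2}4.$$
Expanding both sides verifies the identity
$$\langle A(z)-\kappa A(p),z-p_\kappa\rangle=\kappa\langle A(z)-A(p),z-p\rangle+(1-\kappa)\big[\kappa\langle A(p),x-p\rangle-\langle A(z),x-z\rangle\big].$$
The first term on the right is nonnegative, $1-\kappa\ge\frac12$, and the score of this run is at most $S^i$. Therefore
$$\kappa\langle G(p)-v^i,x-p\rangle\le S^i+\tfrac{24}{\sqrt N}+\tfrac{\kappa^2\rho^2}2.$$
Substitute $S^i=\phi^i-\kappa\langle v^i,x-y\rangle$ and average over $i$. ∎

### A.3 Analysis of Theorem 1

*Proof.* The number of evaluations is $(J+1)N(N^2|\mathcal C|+1)\le2N^4(12/\rho)^d$. By (3.3), $\eta_J\le N^{-1/2}\le\delta$ and $\kappa^2\rho^2\le\delta$.

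Fix $j$. Let $g_k=a_k+\eta_j\mathfrak H(x_k,\xi_k)$ and $\bar\phi=\frac1N\sum_k\phi_k$, and define
$$\Lambda_k(p)=\langle g_k,x_k-p\rangle-\phi_k,\qquad\Lambda_k'(p)=\phi_k+\kappa\langle v_k,y_k-p\rangle.$$
Their coefficient vectors have norm at most $\sqrt{40}<7$. Apply Lemma 3 with $t=\ln(4(J+1)/\beta)$ to both sequences and every $j$. With probability at least $1-\beta$, all $2(J+1)$ deviations are at most $28\delta$. We work on this event.

*Optimality gap.* Let $p\in X_F^*$. The point $y_{\kappa,k}=x_k+\kappa(y_k-x_k)\in X$ does not depend on $\xi_k$. Integrating (4.1) gives
$$\mathbb E_k[\phi_k+\langle a_k,p-x_k\rangle]\le\langle F(p),p-y_{\kappa,k}\rangle+4\delta\le4\delta.$$
Together with the monotonicity of $H$, this yields
$$\eta_j\langle H(p),x_k-p\rangle\le\eta_j\langle H(x_k),x_k-p\rangle\le\mathbb E_k\Lambda_k(p)+4\delta.$$
By Lemma 2(i), $\frac1N\sum_k\Lambda_k(p)\le4\delta-\bar\phi$. Hence $\eta_j\mathrm{Gap}_H(\bar x^j)\le36\delta-\bar\phi$.

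*Feasibility gap.* For $p\in X$, integrating (4.2) gives
$$\kappa\langle F(p),x_k-p\rangle\le\mathbb E_k\Lambda_k'(p)+25\delta.$$
By Lemma 2(i), $\frac1N\sum_k\Lambda_k'(p)\le\bar\phi+\delta$. Hence $\kappa\,\mathrm{Gap}_F(\bar x^j)\le\bar\phi+54\delta$.

In both estimates, concentration is needed only for affine functions of $p$. This is why the dimension does not enter.

*Selection.* We have shown that, for every $j$,
$$\eta_j\mathrm{Gap}_H(\bar x^j)\le-e_j,\qquad\kappa\,\mathrm{Gap}_F(\bar x^j)\le e_j+90\delta.$$
Since $\mathrm{Gap}_F\ge0$ and $\mathrm{Gap}_H\ge-2$, it follows that $-90\delta\le e_j\le2\eta_j$. There are three cases.

- If $e_0\le0$, then $\mathrm{Gap}_H(\bar x^0)\le90\delta$ and $\kappa\,\mathrm{Gap}_F(\bar x^0)\le90\delta$.
- If all $e_j>0$, then $\mathrm{Gap}_H(\bar x^J)\le0$ and $\kappa\,\mathrm{Gap}_F(\bar x^J)\le92\delta$.
- Otherwise, convexity of the gaps and $\eta_{j-1}=2\eta_j$ give
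$$\mathrm{Gap}_H(\hat x)\le-\frac{\theta e_{j-1}+2(1-\theta)e_j}{\eta_{j-1}}=0,\qquad\kappa\,\mathrm{Gap}_F(\hat x)\le90\delta-(1-\theta)e_j\le180\delta.$$

Finally, $\delta/\kappa=\max\{2\delta,\rho\sqrt\delta\}$. ∎

### A.4 The hard operator

All the lower bounds in high dimension use one construction. Let
$$Z=\{x=(s,u,z)\in\mathbb R\times\mathbb R^m\times\mathbb R^m:\ \|u\|\le s\le1,\ \|z\|\le1\}.$$
Fix $r\in(0,\frac1{16}]$, $\mu\in(0,\frac12]$, and $w\in\mathbb R^m$ with $\frac12\le\|w\|\le1$. Put
$$\hat w=\frac w{\|w\|},\qquad\tau=\frac{r\sqrt\mu}2,\qquad\lambda=\frac{r^2\tau}4=\frac{r^3\sqrt\mu}8,\tag{A.3}$$
and define
$$\begin{aligned}g(z)&=\min\{1,\|z-w\|/r\}^2,&b(\omega)&=\max\{0,1-\|\omega-w\|/r\}^2,\\\ell(z)&=\lambda\big(\langle\hat w,w-z\rangle-r\big),&\psi(s)&=s-\tau\ln(1+s/\tau).\end{aligned}$$
For $s>0$, write $\omega=u/s$ and set
$$T_w(x)=\Big(\alpha-\frac{\|u\|^2}s,\ \ u,\ \ \mu z-\lambda\psi(s)b(\omega)\hat w\Big),\qquad\alpha=-\frac{\tau^2g(z)+s\,\ell(z)b(\omega)}{s+\tau}.\tag{A.4}$$
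This extends continuously to $s=0$, with value $(-\tau g(z),0,\mu z)$. Let $T_0$ be the same expression with $g\equiv1$ and $b\equiv0$. It does not depend on $w$. Finally, put
$$F_w=T_w-(0,0,\mu w),\qquad\mathcal E_w(x)=2s+\sup_{p\in Z}\langle F_w(p),x-p\rangle\ \ge0.$$

**Lemma 6.**

*(i) The operator $T_w$ is monotone and $9$-Lipschitz on $Z$. Moreover, $\|T_w\|\le2$, $\|T_0\|\le2$ and $\|T_w-T_0\|\le2\tau$.*

*(ii) $T_w(x)=T_0(x)$ unless $\|z-w\|<r$, or $s>0$ and $\|u/s-w\|<r$.*

*(iii) $F_w(0,0,w)=0$.*

*(iv) If $\mathcal E_w(x)\le\lambda/16$, then $\langle w,z\rangle\ge\frac18$. If $\|w\|=1$ and $\mathcal E_w(x)\le4\lambda r$, then $\|z-w\|^2\le20r$.*

*Proof.* We have $|\ell|\le2\lambda$, $0\le\psi(s)\le s$ and $\psi'(s)=s/(s+\tau)$. The norm bounds, (ii) and (iii) follow directly from (A.4).

*Monotonicity.* By continuity, it suffices to consider a segment in $Z\cap\{s>0\}$, traversed with constant velocity $h=(h_s,h_u,h_z)$. All the functions involved are Lipschitz along it. Dots denote their derivatives, which exist almost everywhere. Put
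$$\zeta=h_u-h_s\omega=s\dot\omega,\qquad q=\frac{h_s}{s+\tau}.$$
Since $\sqrt g$ and $\sqrt b$ are $(1/r)$-Lipschitz,
$$|\dot g|\le\tfrac2r\sqrt g\,\|h_z\|,\qquad|s\dot b|\le\tfrac2r\sqrt b\,\|\zeta\|.\tag{A.5}$$
The derivative $\dot\ell=-\lambda\langle\hat w,h_z\rangle$ is constant, and
$$\dot\alpha=\frac{(\tau^2g-\tau\ell b)h_s}{(s+\tau)^2}-\frac{\tau^2\dot g+s\ell\dot b}{s+\tau}-\psi'b\dot\ell.\tag{A.6}$$
Now
$$\langle T_w,h\rangle=\alpha h_s+\Big[\langle u,h_u\rangle-\frac{\|u\|^2}sh_s\Big]+\mu\langle z,h_z\rangle+\psi b\dot\ell.$$
The bracket has derivative $\|\zeta\|^2$. The two terms $\pm\psi'b\dot\ell h_s$ cancel, so
$$\langle\dot T_w,h\rangle=(\tau^2g-\tau\ell b)q^2+\|\zeta\|^2+\mu\|h_z\|^2-\tau^2q\dot g-q\ell s\dot b+\psi\dot b\dot\ell.\tag{A.7}$$

We claim that
$$\tau^2g-\tau\ell b\ge\tfrac12\tau^2g+\tau|\ell|b.$$
This is clear if $\ell\le0$. If $\ell>0$, then $\|z-w\|>r$, so $g=1$, and the claim follows from $2\tau\ell b\le4\tau\lambda\le\tau^2/2$.

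By (A.3), (A.5) and Young's inequality, the last three terms of (A.7) satisfy
$$\begin{aligned}|\tau^2q\dot g|&\le\tfrac12\tau^2gq^2+\tfrac{2\tau^2}{r^2}\|h_z\|^2=\tfrac12\tau^2gq^2+\tfrac\mu2\|h_z\|^2,\\|q\ell s\dot b|&\le\tau|\ell|bq^2+\tfrac{|\ell|}{\tau r^2}\|\zeta\|^2\le\tau|\ell|bq^2+\tfrac12\|\zeta\|^2,\\|\psi\dot b\dot\ell|&\le\tfrac{2\lambda}r\|\zeta\|\|h_z\|\le\tfrac12\|\zeta\|^2+\tfrac\mu2\|h_z\|^2.\end{aligned}$$
Thus (A.7) is nonnegative, and integration proves monotonicity.

*Lipschitz bound.* Let $\|h\|=1$, so that $\|\zeta\|\le\sqrt2$. By (A.5) and (A.6),
$$|\dot\alpha|\le1+\tfrac{r^2}2+\sqrt\mu+\sqrt2\,r+\lambda\le3.$$
The derivatives of $\|u\|^2/s$, of $u$, and of the last block of (A.4) have norms at most $3$, $1$ and $2$. The total is at most $9$.

*Part (iv).* At $p=(1,w,w)\in Z$ we have $g=0$, $b=1$ and $\alpha=\lambda r/(1+\tau)$. Therefore
$$\begin{aligned}\langle F_w(p),x-p\rangle&=-\tfrac{\lambda r(1-s)}{1+\tau}+\langle w,u\rangle-s\|w\|^2+\lambda\psi(1)\langle\hat w,w-z\rangle\\&\ge-\lambda r-2s+\lambda\psi(1)\langle\hat w,w-z\rangle.\end{aligned}$$
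Since $\psi(1)\ge1-\sqrt\tau\ge\frac12$, we obtain
$$\langle\hat w,w-z\rangle\le2r+2\mathcal E_w(x)/\lambda.$$
In the first case of (iv), the right side is at most $\frac14$, so $\langle\hat w,z\rangle\ge\frac14$ and $\langle w,z\rangle\ge\frac18$. In the second case, $\|z-w\|^2\le2(1-\langle w,z\rangle)\le20r$. ∎

**The outer operator and normalization.** Unless stated otherwise, we take $H\equiv(1,0,0)$. By Lemma 6(iii), $\mathrm{Gap}_H(x)=s$, so $\mathcal E_w=\mathrm{Gap}_F+2\,\mathrm{Gap}_H$.

To meet (A1), replace $Z$ by $Z/2$ and each inner sample $G$ by $x\mapsto G(2x)/18$. This turns $9$-Lipschitz samples into $1$-Lipschitz ones, and divides the two gaps by $36$ and $2$. A stochastic $\epsilon$-solution of the normalized problem therefore gives a point of $Z$ with
$$\mathbb E[\mathcal E_w]\le40\epsilon.\tag{A.8}$$
In dimension $d\ge1300$, we take $m=\lfloor(d-1)/2\rfloor\ge640$ and append a zero coordinate if needed.

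**The noise.** For $\theta\in\mathbb R^m$ with $\|\theta\|_\infty\le m^{-1/2}$, let $\mathcal D(\theta)$ be the law on $\{\pm m^{-1/2}\}^m$ with independent coordinates and mean $\theta$. For $N$ samples from $\mathcal D(\theta)$, the factor in Lemma 5 is $\exp(Nm\|\theta\|^2)$.

### A.5 Analysis of Theorem 2

**Lemma 7.** *Let $m\ge640$ and $r=Q^{-1/m}/16$, and let $\mu\in(0,\frac12]$ be arbitrary. Draw $w$ uniformly from*
$$W=\{w:\ \tfrac12\le\sqrt m\,|w_i|\le1\ \text{ for all }i\}.$$
*Suppose a procedure sees $N$ samples from $\mathcal D(w/(16\sqrt N))$ and evaluates $T_w$ at most $Q$ times. Then its output $\hat x=(\hat s,\hat u,\hat z)\in Z$ satisfies $\mathbb E[\mathcal E_w(\hat x)]\ge\lambda/32$.*

*Proof.* The set $W$ has volume $m^{-m/2}$, and a ball of radius $r$ has volume at most $(2\pi e/m)^{m/2}r^m$. Together with Hoeffding's inequality, this gives, for every fixed $z\in\mathbb B$,
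$$\mathbb P(\|w-z\|<r)\le(5r)^m,\qquad\mathbb P(\langle w,z\rangle\ge\tfrac18)\le e^{-m/128}.$$

Let $A$ be the event $\langle w,\hat z\rangle\ge\frac18$. Suppose first that the samples come from $\mathcal D(0)$. Compare the run on $T_w$ with the run on $T_0$ that uses the same samples and the same random seed. The latter run is independent of $w$. By Lemma 6(ii), the two runs agree unless some query of the latter has $z$ or $u/s$ within distance $r$ of $w$. Hence
$$\mathbb P_0(A)\le2Q(5r)^m+e^{-m/128}\le3e^{-m/128}.$$

Apply Lemma 5 for each $w$, then average over $w$ using Jensen's inequality. Under the true sample law,
$$\mathbb P(A)^2\le e^{m/256}\cdot3e^{-m/128}\le\tfrac14.$$
Outside $A$, Lemma 6(iv) gives $\mathcal E_w(\hat x)>\lambda/16$. ∎

*Proof of (5.1).* Take $r$ as in Lemma 7, $\mu=1/(16\sqrt N)$, and
$$\mathfrak F(x,\xi)=T_w(x)-(0,0,\xi),\qquad\xi\sim\mathcal D(\mu w).\tag{A.9}$$
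Each sample is monotone and Lipschitz, and the mean is $F_w$. By Lemma 7 and (A.8), every $(N,Q)$-method has, for some $w$, error at least
$$\lambda/1280=cN^{-1/4}Q^{-3/m}\ge cN^{-1/4}Q^{-7/d}.$$

For the term $N^{-1/2}$, take $X=[-1,1]$, embedded in $\mathbb R^d$, and any fixed deterministic $H$. Let $\mathfrak F(x,\xi)=\xi$ be a sign with mean $\theta=\pm1/(16\sqrt N)$. Then $\mathrm{Gap}_F(x)=|\theta|+\theta x$, which is at least $|\theta|$ unless $\theta x<0$. For one of the two values of $\theta$, we have $\mathbb P_0(\theta\hat x<0)\le\frac12$. For that value, Lemma 5 gives $\mathbb P(\theta\hat x<0)\le\frac34$, so
$$\mathbb E[\mathrm{Gap}_F(\hat x)]\ge\frac1{64\sqrt N}.\tag{A.10}$$
The larger of the two lower bounds is at least half their sum. ∎

*Proof of (5.2).* Since $d\ge\ln N$, Algorithm 2 makes at most $(C_0/\rho)^d$ evaluations, where $C_0=24e^4$. If $C_0Q^{-1/d}\le4$, apply Theorem 1 with $\rho=C_0Q^{-1/d}$ and $\beta=1/N$. Then $\delta\le C\sqrt{\ln N/N}$, and the failure event adds at most $2/N$ to each expected gap. Otherwise $Q^{-1/d}>4/C_0$, and (A.2) with $\eta=N^{-1/4}$ suffices. ∎

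### A.6 Analysis of Theorem 3

*Proof.* We use the theorem of Valiant and Vazirani [21]. If a randomized polynomial-time algorithm finds, with probability bounded below, the satisfying assignment of every CNF formula that has exactly one, then $\mathrm{NP}=\mathrm{RP}$.

Take such a formula, with solution $\sigma\in\{\pm1\}^m$. By adding variables fixed by unit clauses, we may assume that $m$ is a large perfect square and that the formula has length $\mathcal O(m\ln m)$. For a positive integer $k$, use the normalized instance (A.9) with
$$w=\frac\sigma{\sqrt m},\qquad r=\frac1{64m},\qquad\mu=m^{-2k},\qquad\epsilon=\frac{\lambda r}{20}=c\,m^{-4-k}.$$

*The instance is explicit.* To evaluate $T_w(s,u,z)$, test whether the sign pattern of $z$ or of $u$ satisfies the formula. If one does, then $w$ is known and (A.4) applies. If neither does, then $T_w(x)=T_0(x)$ by Lemma 6(ii), because every point within distance $r<m^{-1/2}$ of $w$ has sign pattern $\sigma$. The program for a sample thus contains only the formula, the parameters and $\xi$. It can be written without knowing $\sigma$.

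*The reduction.* Suppose an algorithm as in the theorem exists, and fix $k>(b_0+17)/\gamma$. Its running time is polynomial in $m$. Since $d=2m+1$, its number of samples satisfies
$$Nm\mu^2\le(3m)^{b_0}\,\epsilon^{-4+\gamma}\,m^{1-4k}=\mathcal O(m^{b_0+17-\gamma k}),$$
which is at most $1$ for large $m$.

By (A.8) and Markov's inequality, $\mathcal E_w(\hat x)\le4\lambda r$ with probability at least $\frac12$. In that event, Lemma 6(iv) gives $\|\hat z-w\|^2\le20r<1/m$, so $\hat z$ has sign pattern $\sigma$.

Now run the algorithm on programs whose $\xi$ is drawn from $\mathcal D(0)$, which requires no knowledge of $\sigma$. By Lemma 5, it still yields $\sigma$ with probability at least $1/(4e)$. Hence $\mathrm{NP}=\mathrm{RP}$. ∎

### A.7 Analysis of Theorem 4

*Proof of the lower bound.* By Hoeffding's inequality and greedy selection, there is a set $V\subseteq\{\pm m^{-1/2}\}^m$ with $|V|\ge e^{m/8}$ and pairwise distances at least $1$. Take $r=1/100$ and $\mu=\min\{1/(16\sqrt N),\,m/N\}$. For $w\in V$, use the samples
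$$T_0(x)+\frac1\tau\sum_{v\in V}\sigma_v\big(T_v(x)-T_0(x)\big)-(0,0,\xi).$$
Here $\xi\sim\mathcal D(\mu w)$, and the $\sigma_v$ are independent signs, also independent of $\xi$. The sign $\sigma_w$ has mean $\tau$ and all the others have mean $0$.

The mean operator is $F_w$. By Lemma 6(ii), at most two terms of the sum are nonzero at any point. The samples therefore have norm at most $7$, and (A1) holds after normalization.

The factor in Lemma 5 is $\exp(Nm\mu^2+N\tau^2)\le e^{m/128}$. Under $\mathbb P_0$, the law of the samples does not depend on $w$. The events $\|\hat z-w\|<\frac12$ are disjoint, so one of them has $\mathbb P_0$-probability at most $e^{-m/8}$. For that $w$, its true probability is at most $\frac12$.

Since $20r<\frac14$, Lemma 6(iv) gives $\mathbb E[\mathcal E_w(\hat x)]\ge2\lambda r=c\sqrt\mu$. The claim follows from (A.8). ∎

*Proof of the upper bound.* The bound $CN^{-1/4}$ is (A.2). For the other bound, let $S\subseteq X$ be an $N^{-1/2}$-net with $|S|\le(3\sqrt N)^d$. Let $\hat F$ be the average of the first $\lfloor N/2\rfloor$ samples. By (A.1), with probability at least $1-1/N$,
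$$\max_{p\in S}\|\hat F(p)-F(p)\|\le\Delta:=C\sqrt{d\ln N/N}.$$
On this event, the closed convex set
$$\hat X=\{x\in X:\ \langle\hat F(p),x-p\rangle\le2\Delta\ \ \forall p\in S\}$$
contains $X_F^*$. Given $x\in\hat X$ and $y\in X$, choose $p\in S$ such that $e=x+y-2p$ has norm at most $2/\sqrt N$. By monotonicity,
$$\langle F(y),x-y\rangle\le2\langle F(p),p-y\rangle+\|e\|\le2\langle F(p),x-p\rangle+3\|e\|\le8\Delta+\tfrac6{\sqrt N}.$$
Thus every point of $\hat X$ has feasibility gap $\mathcal O(\Delta)$.

Apply Lemma 4 to $H$ on $\hat X$, using the remaining samples. Since $X_F^*\subseteq\hat X$, the expected optimality gap is $\mathcal O(N^{-1/2})$. If $\hat X$ is empty, return any point of $X$. The failure event adds at most $2/N$ to each expected gap. ∎

### A.8 Analysis of Theorem 5

*Proof.* For the upper bound, $F+\eta H$ is $(\eta/2)$-strongly monotone. Use the second part of Lemma 4 in (A.2), with $\eta=N^{-1/3}$.

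The term $N^{-1/2}$ in the lower bound is (A.10) with $H(x)=x$. For the other term, take $r$ and $w$ as in Lemma 7, and put
$$\lambda=\Big(\frac{r^3}{128}\Big)^{4/3}N^{-1/3},\qquad R=\frac{\sqrt\lambda}{16},\qquad\mu=\frac R{16\sqrt N}.$$
These values agree with (A.3), and $\lambda\le R\le1$. Let $D=\mathrm{diag}(1,I,I/R)$. On the domain $D^{-1}Z$, use
$$\mathfrak F(\tilde x,\xi)=D\,T_w(D\tilde x)-(0,0,\xi),\qquad\xi\sim\mathcal D\Big(\frac w{16\sqrt N}\Big),\qquad H(\tilde x)=(1,0,0)+\frac{\tilde x}2.$$
The inner samples are monotone and have norm at most $3$. Their mean is $DF_w(D\tilde x)$, so the feasibility gap at $\tilde x$ equals that of $F_w$ at $D\tilde x=(s,u,z)$.

The point $(0,0,Rw)$ solves the inner problem. Testing the optimality gap at this point gives
$$\mathrm{Gap}_H(\tilde x)\ge s+\tfrac{R^2}2\langle w,z-w\rangle\ge s-R^2.$$
By Lemma 7, for some $w$,
$$\mathbb E[\mathrm{Gap}_F+2\,\mathrm{Gap}_H]\ge\frac\lambda{32}-2R^2\ge\frac\lambda{64}=cN^{-1/3}Q^{-4/m}\ge cN^{-1/3}Q^{-9/d}.$$
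Normalize the domain and the inner samples as in Section A.4, and replace $H$ by $x\mapsto H(2x)/2$. The new outer operator is $\frac12$-strongly monotone and has norm at most $1$. Both gaps change by absolute constant factors. ∎

## References

[1] R. I. Boţ, E. Chenchene, and D. A. Hulett. Regularized extragradient method for structured bilevel optimization in continuous and discrete time. arXiv:2608.29181, 2026.

[2] A. Daniely, N. Linial, and S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. *NeurIPS*, 2013.

[3] S. Decatur, O. Goldreich, and D. Ron. Computational sample complexity. *SIAM Journal on Computing*, 29, 1999.

[4] P. Dvurechensky, M. Marschner, S. Shtern, and M. Staudigl. Extragradient methods with complexity guarantees for hierarchical variational inequalities. arXiv:2512.20791, 2025.

[5] P. Dvurechensky, J. C. Schnebel, S. Shtern, and M. Staudigl. Stochastic variance reduced extragradient methods for solving hierarchical variational inequalities. arXiv:2612.33041, 2026.

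[6] V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NeurIPS*, 2016.

[7] S. Fitzpatrick. Representing monotone operators by convex functions. *Proceedings of the Centre for Mathematical Analysis, Australian National University*, 20, 1988.

[8] D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, and B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. *COLT*, 2019.

[9] A. Jalilzadeh, F. Yousefian, and M. Ebrahimi. Stochastic approximation for estimating the price of stability in stochastic Nash games. *ACM Transactions on Modeling and Computer Simulation*, 34, 2024.

[10] A. Juditsky and A. Nemirovski. On well-structured convex-concave saddle point problems and variational inequalities with monotone operators. arXiv:2102.01002, 2021.

[11] A. Juditsky, A. Nemirovski, and C. Tauvel. Solving variational inequalities with stochastic mirror-prox algorithm. *Stochastic Systems*, 1, 2011.

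[12] H. D. Kaushik and F. Yousefian. A method with convergence rates for optimization problems with variational inequality constraints. *SIAM Journal on Optimization*, 31, 2021.

[13] M. Khalafi and D. Boob. Regularized operator extrapolation method for stochastic bilevel variational inequality problems. arXiv:2505.09778, 2025.

[14] E. Krauss. A representation of arbitrary maximal monotone operators via subgradients of skew-symmetric saddle functions. *Nonlinear Analysis*, 9, 1985.

[15] S. Lacoste-Julien, M. Schmidt, and F. Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.

[16] J. Lawrence, A. Kalinsky, H. Bradfield, Y. Carmon, and O. Hinder. The sample complexity of parameter-free stochastic convex optimization. arXiv:2506.11336, 2025.

[17] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29, 1962.

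[18] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22, 1994.

[19] S. Samadi and F. Yousefian. Improved guarantees for optimal Nash equilibrium seeking and bilevel variational inequalities. *SIAM Journal on Optimization*, 35, 2025.

[20] S. Shalev-Shwartz, O. Shamir, and E. Tromer. Using more data to speed-up training time. *AISTATS*, 2012.

[21] L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47, 1986.

[22] J. Wang, X. Shi, and R. Jiang. Near-optimal convex simple bilevel optimization with a bisection method. arXiv:2402.05415, 2024.

[23] H. Zhang, L. Chen, J. Xu, and J. Zhang. Functionally constrained algorithm solves convex simple bilevel problems. arXiv:2409.06530, 2024.

[24] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
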